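# What Randomized Learners Gain from Random Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angluin and Dohrn showed that an expected $\log_2 n$ proper equivalence queries suffice to learn any space of $n$ concepts when counterexamples are drawn from a known distribution. We show that their matching lower bound for randomized learners is false as stated, and that when $n$ is a power of two the Hadamard matrix attains the exact worst case for randomized proper learners. For $n\ge4$ and $1\le d\le\log_2 n$, we then prove that the optimal expected number of queries of a randomized learner is $\log_2 n-\Theta((\log_2 n)/d)$, in the worst case over distributions and over spaces with at most $n$ concepts and VC-dimension at most $d$. In the same worst case, deterministic learners cannot improve on $\lfloor\log_2 n\rfloor$ even when $d=1$.

**Keywords:** Equivalence Query, Random Counterexample, VC-Dimension, Posterior Sampling

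## 1. Introduction

In exact learning with equivalence queries, a *teacher* holds one row of a known $n\times m$ boolean matrix, and a *learner* must find out which. The matrix is the *concept space*, its columns are the *examples*, and the teacher's row is the *target*. In each query the learner names a hypothesis and receives either "yes" or a *counterexample*, that is, a column in which the hypothesis is wrong. A learner is *proper* if all its hypotheses are rows of the matrix. A row is *consistent* if it agrees with the target on every counterexample so far. The target is *identified* once the teacher says "yes" or a single consistent row is left.

Angluin and Dohrn (2017) proposed that the teacher draw each counterexample from a known distribution on the columns, conditioned on the hypothesis being wrong. Their deterministic Max-Min algorithm then identifies any target with at most an expected $\log_2 n$ proper queries. Their Theorem 12 states that randomization cannot improve on this by more than one query: on the Complete Concept Space, whose $n=2^m$ rows are all boolean vectors of length $m$, every randomized learner is said to need $m-1$ expected queries under the uniform distribution.

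Consider, however, the following learner for that space. It starts with a uniformly random row, and after each counterexample it flips the offending bit. Whatever the target, the first hypothesis has an expected $m/2$ wrong bits, so the learner makes at most an expected $m/2+1$ queries. The stated lower bound is therefore false. This reopens the question of how far randomization can improve the bound $\log_2 n$.

We give two answers. The first depends only on the number of rows. For $n=2^k$, the worst case for randomized proper learners is exactly $Y_k$ expected queries, where
$$Y_0=0,\qquad Y_k=1+(1-2^{-k})Y_{k-1}.$$
It is attained by the Hadamard matrix under the uniform distribution. Because $Y_k>k-1$, the leading constant of Angluin and Dohrn is optimal after all.

The second answer, our main result, shows that this requires large VC-dimension. Let $Q(n,d)$ be the optimal expected number of queries of a randomized proper learner, in the worst case over all distributions and all spaces with at most $n$ rows and VC-dimension at most $d$. For $n\ge4$ and $1\le d\le\log_2 n$ we prove that
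$$Q(n,d)=\log_2 n-\Theta\!\left(\frac{\log_2 n}{d}\right).$$
The same formula holds if improper queries are allowed. Thus any fixed bound on the VC-dimension lowers the leading constant, and we determine the order of the saving. Randomization is essential, since the worst case for deterministic learners is at least $\lfloor\log_2 n\rfloor$ already for $d=1$. Both of these lower bounds use nonuniform distributions.

The upper bound uses information that the set of consistent rows does not record. A given counterexample is more likely to be returned when the hypothesis has small error, so it favors targets near the hypothesis. We show that a random query can yield close to one bit only when the plausible targets are nearly equidistant, and that their common distance then changes slowly. In VC-dimension $d$ this situation cannot last for more than $O(d)$ queries.

Section 2 reviews earlier work. Section 3 sets up notation and treats the Complete and Hadamard Concept Spaces. Section 4 studies the effect of one random query, Section 5 proves the exact bound, and Section 6 proves the main result. Section 7 lists open problems.

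## 2. Related work

Equivalence queries are due to Angluin (1988). With improper queries, the Halving Algorithm receives at most $\log_2 n$ counterexamples from any teacher (Littlestone, 1988; Angluin, 1988). Angluin and Dohrn (2017) obtained the same bound in expectation for proper queries with random counterexamples. They also showed that Max-Min can use $\Omega(\log n)$ expected queries in VC-dimension one. The recurrence for $Y_k$ comes from the proof of their Theorem 12, and our Theorem 6 carries out their argument on a space for which it is valid.

Bhatia (2021) introduced the algorithm we analyze, which draws each hypothesis from the posterior distribution of the target, and proved that it uses $O(\log n)$ expected queries for a random target. That paper also quotes the lower bound of $\log_2 n-1$.

Chase, Freitag and Reyzin (2024) bounded the expected number of queries by twice the Littlestone dimension. Braverman et al. (2026) used the minimax theorem to obtain a bound linear in the Littlestone dimension for every teacher that treats hypothesis and target symmetrically. These bounds do not give our saving, because a space of VC-dimension one can have Littlestone dimension $\lfloor\log_2 n\rfloor$. We know of no earlier result that lowers the leading constant in this model under a bound on the VC-dimension.

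Randomization is known to help when the examples arrive in a sequence that does not depend on the learner (Maass, 1991). In that setting Haussler, Kearns and Schapire (1994) bounded the expected number of mistakes of posterior sampling by half the entropy of the target. We borrow their method of charging mistakes to information gained. Their learner also sees the examples it classifies correctly, and Theorem 6 shows that their factor of one half does not carry over to our setting.

The proof of Theorem 15 measures how far conditioning on one coordinate moves a mean vector, an idea familiar from correlation rounding (Barak, Raghavendra and Steurer, 2011). The VC-dimension enters through the packing bound of Haussler (1995).

## 3. Preliminaries

We fix notation, correct the bound for the Complete Concept Space, and give a space that can take its place.

### 3.1. Definitions and notation

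Logarithms, the entropy $H$ and the relative entropy $\mathrm{KL}$ are taken to base 2. All constants hidden by $O(\cdot)$ are absolute. We write $\mathbb E[Z;A]$ for the expectation of $Z$ times the indicator of the event $A$.

**Definition 1** *A **concept space** $C$ is a boolean matrix with distinct rows and distinct columns. The entry of row $t$ in column $a$ is $t(a)$. An **example distribution** $\pi$ gives each column positive probability. For boolean vectors $h$ and $t$, let*
$$\Delta(h,t)=\{a:h(a)\ne t(a)\},\qquad \delta(h,t)=\pi(\Delta(h,t)).$$
*When the target is $t$ and the hypothesis is $h\neq t$, the teacher returns $a\in\Delta(h,t)$ with probability $\pi(a)/\delta(h,t)$, using fresh randomness for each query.*

The learner knows $C$ and $\pi$, and the target is fixed before the learner tosses any coins.

**Definition 2** *The **cost** of a run is the number of queries made until the target is identified. The quantity $Q(C,\pi)$ is the infimum, over randomized proper learners, of the maximum over targets of the expected cost.*

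It is often convenient to let a learner that has identified the target without hearing "yes" go on to query it. If $N$ is the index of the query answered "yes", the cost is then $N-1$ or $N$.

A *prior* is a distribution on the rows. A lower bound on the expected cost for a target drawn from a prior is also a lower bound for the worst target. We use the following form of the minimax theorem for the converse.

**Lemma 3** *Suppose that for each prior of full support, some proper learner has expected cost at most $b$ on a target drawn from that prior. Then $Q(C,\pi)\le b$.*

**Proof** Associate with each proper learner its vector of expected costs, indexed by the target. The finite vectors that arise form a nonempty convex set $S$, because learners can be mixed. Suppose $b<b'<Q(C,\pi)$. Then $S$ is disjoint from $\{v:v_t<b'\text{ for all }t\}$. A separating hyperplane gives a prior $\mu$ with $\sum_t\mu(t)v_t\ge b'$ for every $v\in S$. Mix $\mu$ with a small multiple $\eta$ of the uniform prior. Costs are nonnegative, so every proper learner has expected cost at least $(1-\eta)b'>b$ under the resulting prior, a contradiction. ■

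### 3.2. The Complete Concept Space is not hard enough

**Theorem 4** *Let $C$ be the Complete Concept Space with $m$ columns. For every example distribution $\pi$,*
$$m/2\le Q(C,\pi)\le m/2+1-2^{-m}.$$
*In particular, $Q(C,\pi)<m-1$ for all $m\ge4$.*

**Proof** Use the learner of Section 1, and let $W$ be the number of wrong bits in its first hypothesis. For every target, $W$ is binomial with parameters $m$ and $1/2$. The cost is $W+1$, except that it is $W$ when $W=m$. This gives the upper bound.

For the lower bound, draw the target uniformly. Implement the teacher with one infinite stream of independent samples from $\pi$. To answer a query, it reads on until it meets a counterexample, and a correct hypothesis stays in force for the rest of the stream. When a column first appears, its label is a fair bit independent of the hypothesis in force. It is therefore a counterexample with probability $1/2$. Almost surely all $m$ columns appear, so the expected number of counterexamples is at least $m/2$. ■

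The step that fails in the proof of Theorem 12 of Angluin and Dohrn (2017) is the assertion that a uniform target remains uniform on the consistent rows. Take $m=2$ with the uniform distribution, and suppose that hypothesis $00$ receives the first column as a counterexample. The targets $10$ and $11$ then have conditional probabilities $2/3$ and $1/3$.

### 3.3. A lower bound

The assertion does hold for proper queries when all pairs of distinct rows are at the same distance.

**Definition 5** *For $k\ge1$, the **Hadamard Concept Space** $\mathrm{Had}_k$ has a row for each $t\in\mathbb F_2^k$ and a column for each nonzero $a\in\mathbb F_2^k$. Its entries are the inner products $t(a)=\langle t,a\rangle$ modulo 2.*

**Theorem 6** *If $\pi$ is uniform, then $Q(\mathrm{Had}_k,\pi)\ge Y_k>k-1$.*

**Proof** Draw the target uniformly, and consider a proper learner of finite expected cost. Distinct rows differ in exactly $2^{k-1}$ columns. Each counterexample thus has the same likelihood under all targets consistent with it, and the target remains uniform on the set $V$ of consistent rows. This set is an affine subspace, and a counterexample lowers its dimension by at most one.

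Call the period during which $\dim V=j\ge1$ stage $j$. It contains at least one query. A hypothesis outside $V$ is never answered "yes". A hypothesis inside $V$ ends the stage, and is answered "yes" with probability $2^{-j}$. Hence stage $j$ ends in a drop to dimension $j-1$ with probability at least $1-2^{-j}$. By induction, the expected cost from the start of stage $j$ is at least $Y_j$.

Finally, $Y_j\le j$, so
$$k-Y_k=\sum_{j=1}^k2^{-j}Y_{j-1}<\sum_{j\ge1}2^{-j}(j-1)=1.\qquad■$$

Improper queries save at most an additive constant on this space. We state this in the form needed in Section 6.

**Lemma 7** *There is an absolute constant $c_0$ with the following property. Run any randomized learner, proper or not, on $\mathrm{Had}_k$ with uniform $\pi$ and a uniform target. Let $N$ be the index of its first correct hypothesis, with $N=\infty$ if there is none. Then $\mathbb E[\min(N-1,k)]\ge k-c_0$.*

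**Proof** Fix the learner's coins and put $m=2^k-1$. By Parseval's identity, every boolean vector $h$ satisfies
$$\sum_t(1-2\delta(h,t))^2=2^k/m\le2.$$
For $i<k$, let $\alpha_i=2^{-(k-i)/3}$, and call $t$ *near* the $i$th hypothesis $h_i$ if $1-2\delta(h_i,t)>\alpha_i$. At most $2/\alpha_i^2$ rows are near $h_i$. If the target is not near $h_i$, each column is returned with probability at most $2/(m(1-\alpha_i))$.

Let $J$ be the first $i<k$ for which the target is near $h_i$, and let $J=k$ if there is none. Then $J\le N$. The first $i-1$ counterexamples determine $h_1,\dots,h_i$. Summing over these counterexamples and over the rows near $h_i$ gives, for $i<k$,
$$\mathbb P[J=i]\le m^{i-1}\cdot\frac2{\alpha_i^2}\cdot2^{-k}\prod_{j<i}\frac2{m(1-\alpha_j)}\le A\,2^{-(k-i)/3},$$
where $A=\prod_{j\ge1}(1-2^{-j/3})^{-1}$ is finite. Thus $\mathbb E[k-J]\le A\sum_{j\ge1}j2^{-j/3}=O(1)$. The lemma follows from $\min(N-1,k)\ge J-1$. ■

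## 4. Posterior distributions

This section concerns a single query whose hypothesis is drawn from the same distribution as the target. We define the *surplus* of such a query. Lemma 12 shows that a small surplus forces the rows to be nearly equidistant, and Theorem 15 shows that the surplus limits how quickly distances can shrink. Throughout, $C$ and $\pi$ are arbitrary.

**Definition 8** *Let $\mu$ be a prior. In a **round** from $\mu$, the hypothesis $h$ and the target $t$ are drawn independently from $\mu$. If $h\ne t$, the teacher returns a counterexample $x$, with label $y=t(x)$. The **posterior** $\nu$ is the conditional distribution of $t$ given $h$ and the teacher's answer.*

Note that $\mathbb E[\nu]=\mu$. Write $p_a=\mu\{s:s(a)=1\}$, and let $\mu^{a,b}$ be $\mu$ conditioned on $s(a)=b$. After "yes", $\nu$ is the point mass at $h$. After a counterexample, $\nu$ has the same support as $\mu^{x,y}$, and Bayes' rule gives
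$$\nu(s)\ \propto\ \frac{\mu^{x,y}(s)}{\delta(h,s)}.\tag{1}$$

The next lemma expresses the symmetry used by Angluin and Dohrn (2017) and in the later work on their model.

**Lemma 9** *Conditioned only on $h\ne t$ and on the column $x$, the label $y$ is a fair bit.*

**Proof** The probability of the triple $(h,t,x)$ is $\mu(h)\mu(t)\pi(x)/\delta(h,t)$. Exchanging $h$ and $t$ preserves this probability and flips $y$. ■

**Definition 10** *The **surplus** of $\mu$ is $\gamma(\mu)=\kappa+\beta+\tau$, where*
$$\kappa=\mathbb P[h=t],\qquad \beta=\mathbb E\Big[\tfrac12\log\frac1{4p_x(1-p_x)};\,h\ne t\Big],\qquad \tau=\mathbb E\big[\mathrm{KL}(\nu\,\|\,\mu^{x,y});\,h\ne t\big].$$

All three terms are nonnegative. They account for a correct guess, an uneven split, and the reweighting in (1). We write $\gamma$ for $\gamma(\mu)$ when $\mu$ is fixed.

**Lemma 11** *For every prior, $H(\mu)-\mathbb E[H(\nu)]\ge1+\gamma-2\kappa$.*

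**Proof** Because $\mathbb E[\nu]=\mu$, the left side equals $\mathbb E[\mathrm{KL}(\nu\|\mu)]$. When $h\ne t$,
$$\mathrm{KL}(\nu\|\mu)=\mathrm{KL}(\nu\|\mu^{x,y})+\log\frac1{\mu\{s:s(x)=y\}}.$$
By Lemma 9, the mean of the last term given $x$ is $1+\frac12\log\frac1{4p_x(1-p_x)}$. The event $h\ne t$ therefore contributes $\tau+(1-\kappa)+\beta=1+\gamma-2\kappa$. The contribution of $h=t$ is nonnegative. ■

We compare distances on a multiplicative scale. For $u,v>0$ let
$$\rho(u,v)=1-\sqrt{\min(u,v)/\max(u,v)}=1-e^{-|\ln u-\ln v|/2},$$
and let $\rho(u,v)=1$ if $uv=0$. This function satisfies the triangle inequality. For positive arguments this follows from the subadditivity of the increasing function $1-e^{-z/2}$ on $z\ge0$, and when an argument is zero it is immediate.

**Lemma 12** *For every prior there is an $r\ge0$ such that $\mathbb E[\rho(\delta(h,t),r)^2]\le96\gamma$.*

**Proof** Let $P$ and $R$ be distributions with a common support, and put $b=\sum_s\sqrt{P(s)R(s)}$. Jensen's inequality gives $\mathrm{KL}(P\|R)\ge-2\log b\ge2(1-b)$. Hence
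$$\sum_{t,s}\Big(\sqrt{P(t)R(s)}-\sqrt{R(t)P(s)}\Big)^2=2(1-b^2)\le2\,\mathrm{KL}(P\|R).$$
Take $P=\nu$ and $R=\mu^{x,y}$. By (1), the summand equals
$$\nu(t)\,\mu^{x,y}(s)\Big(1-\sqrt{\delta(h,t)/\delta(h,s)}\Big)^2.$$
The last factor is at least $\rho(\delta(h,t),\delta(h,s))^2$. Also $\mu^{x,y}(s)\ge\mu(s)$ whenever $x\in\Delta(h,s)$. Now average over the round, and let $s$ be a third independent sample from $\mu$. We obtain
$$\mathbb E\big[w(h,t,s)\,\rho(\delta(h,t),\delta(h,s))^2;\,h\ne t\big]\le2\tau,\tag{2}$$
where
$$w(h,t,s)=\frac{\pi(\Delta(h,t)\cap\Delta(h,s))}{\delta(h,t)}=\frac{\delta(h,t)+\delta(h,s)-\delta(t,s)}{2\delta(h,t)}.$$

Any three distinct rows can be named $h,t,s$ so that $ht$ is a shortest side of their triangle and $hs$ is a longest side. This naming has $w\ge1/2$, and it gives the largest value of $\rho(\delta(h,t),\delta(h,s))$ among the six namings. The six namings are equally likely, and the three samples fail to be distinct with probability at most $3\kappa$. So (2) implies
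$$\mathbb E\big[\rho(\delta(h,t),\delta(h,s))^2\big]\le24\tau+3\kappa\le24\gamma.$$

Let $s'$ be a fourth independent sample. By the triangle inequality,
$$\rho(\delta(h,t),\delta(s,s'))^2\le2\rho(\delta(h,t),\delta(h,s))^2+2\rho(\delta(s,h),\delta(s,s'))^2.$$
The right side has expectation at most $96\gamma$. Fix $s$ and $s'$ for which the conditional expectation of the left side is at most $96\gamma$, and take $r=\delta(s,s')$. ■

Call a column $a$ *balanced* if $1/4\le p_a\le3/4$, and let $B$ be the set of balanced columns. Put $\gamma_0=1/4000$.

**Corollary 13** *Suppose $\gamma\le\gamma_0$, and let $r$ be given by Lemma 12. Then $r>0$, and there is a set $G$ of rows such that the following hold.*

*(a) $\mathbb P[\delta(h,t)\notin[r/4,4r]]\le384\gamma$.*

*(b) $\mathbb P[h\ne t,\ x\notin B]\le5\gamma$.*

*(c) $1-\mu(G)\le384\gamma\le1/8$, and any two rows of $G$ are at distance at most $8r$.*

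*(d) $0<\pi(B)\le256r$.*

**Proof** If $r$ were zero, the expectation in Lemma 12 would be 1. Part (a) is Markov's inequality, since $\rho(u,r)\ge1/2$ for $u\notin[r/4,4r]$. Part (b) holds because the integrand defining $\beta$ exceeds $\frac12\log\frac43>\frac15$ on an unbalanced column.

By (a), some row $h_0$ has $\mu\{t:\delta(h_0,t)>4r\}\le384\gamma$. The set $G=\{t:\delta(h_0,t)\le4r\}$ then satisfies (c).

The set $B$ is nonempty by (b), since $\kappa+5\gamma<1$. In a balanced column, each label is carried by rows of $G$ of total mass at least $1/8$. Therefore $\pi(B)/32\le\mathbb E[\delta(h,t);\,h,t\in G]\le8r$, which proves (d). ■

The following potential is close to 1 when $\mu$ is concentrated on a set of diameter much smaller than $1/\lambda$.

**Definition 14** *For $\lambda>0$, let $\Psi_\lambda(\mu)=\sum_{s,t}\mu(s)\mu(t)e^{-\lambda\delta(s,t)}$.*

**Theorem 15** *For every prior $\mu$ and every $\lambda>0$,*
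$$\mathbb E[\Psi_\lambda(\nu)]\le\Psi_\lambda(\mu)+O(\gamma(\mu)),$$
*where the constant does not depend on $\lambda$, $\mu$, $C$ or $\pi$.*

**Proof** Since $0\le\Psi_\lambda\le1$, we may assume $\gamma\le\gamma_0$. Take $r$ and $G$ from Corollary 13.

For each column $a$, choose unit vectors $v_a^0,v_a^1\in\mathbb R^2$ with inner product $e^{-\lambda\pi(a)}$. The unit vectors $\phi(s)=\bigotimes_a v_a^{s(a)}$ satisfy $\langle\phi(s),\phi(t)\rangle=e^{-\lambda\delta(s,t)}$. Extend $\phi$ linearly to distributions. Then $\Psi_\lambda(\mu)=\|\phi(\mu)\|^2$, and $\|\phi(P)-\phi(R)\|\le\|P-R\|_1\le2$ for any distributions $P$ and $R$. Because $\mathbb E[\nu]=\mu$,
$$\mathbb E[\Psi_\lambda(\nu)]-\Psi_\lambda(\mu)=\mathbb E\|\phi(\nu)-\phi(\mu)\|^2.\tag{3}$$

Let $\mathcal E$ be the event that $\delta(h,t)\ge r/4$ and $x\in B$. Its complement has probability $O(\gamma)$, and so contributes $O(\gamma)$ to (3). Let $\sigma$ be $\mu$ conditioned on $G$. On $\mathcal E$,
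$$\|\phi(\nu)-\phi(\mu)\|\le\|\nu-\mu^{x,y}\|_1+\|\mu^{x,y}-\sigma^{x,y}\|_1+\|\phi(\sigma^{x,y})-\phi(\sigma)\|+\|\sigma-\mu\|_1.$$
It suffices to show that the square of each term has expectation $O(\gamma)$ on $\mathcal E$. For the first term this follows from Pinsker's inequality and the definition of $\tau$. The fourth term equals $2(1-\mu(G))$, and the second is at most $8(1-\mu(G))$ because $x$ is balanced. Both are $O(\gamma)$.

For the third term, define
$$q_a=\sigma\{s:s(a)=1\},\qquad z_a=\sum_s\sigma(s)\,(s(a)-q_a)\,\phi(s).$$
If $a\in B$, then $1/8\le q_a\le7/8$, and
$$\phi(\sigma^{a,1})-\phi(\sigma)=\frac{z_a}{q_a},\qquad\phi(\sigma^{a,0})-\phi(\sigma)=-\frac{z_a}{1-q_a}.$$
The third term is thus at most $8\|z_x\|$. Moreover $\mathbb P[\mathcal E,\ x=a]\le4\pi(a)/r$. It remains to prove that
$$\sum_a\pi(a)\|z_a\|^2=O(r\gamma).\tag{4}$$

For the rest of the proof, $s$ and $t$ are independent samples from $\sigma$. Write $\delta=\delta(s,t)$ and $\rho=\rho(\delta,r)$. Lemma 12 and Corollary 13(c) give $\mathbb E[\rho^2]=O(\gamma)$. We also have
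$$|\delta-r|\le16r\rho,\qquad|e^{-\lambda\delta}-e^{-\lambda r}|\le2\rho.\tag{5}$$
To see this, let $u\le v$ be $\delta$ and $r$ in order, so that $v\le8r$ and $1-u/v\le2\rho$. The first bound follows from $v-u=v(1-u/v)$. For the second, concavity gives $1-e^{-\lambda u}\ge(u/v)(1-e^{-\lambda v})$, and hence $e^{-\lambda u}-e^{-\lambda v}\le1-u/v$.

Let $A(s,t)=\sum_a\pi(a)(s(a)-q_a)(t(a)-q_a)$. Then
$$\delta-r=\big(A(s,s)+A(t,t)-r\big)-2A(s,t).$$
The function $A(s,t)$ has mean zero in each variable when the other is fixed. The two terms on the right are therefore orthogonal, and (5) gives
$$4\,\mathbb E[A(s,t)^2]\le\mathbb E[(\delta-r)^2]=O(r^2\gamma).$$
Finally, expanding the norms and using $\mathbb E[A(s,t)]=0$,
$$\sum_a\pi(a)\|z_a\|^2=\mathbb E\big[A(s,t)e^{-\lambda\delta}\big]=\mathbb E\big[A(s,t)(e^{-\lambda\delta}-e^{-\lambda r})\big].$$
By the Cauchy–Schwarz inequality and (5), this is $O(r\sqrt\gamma)\cdot O(\sqrt\gamma)$, which proves (4). ■

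## 5. The posterior sampling algorithm

The *posterior sampling algorithm* of Bhatia (2021) is given a prior $\mu_1$ from which the target is drawn. Its $i$th hypothesis $h_i$ is drawn from $\mu_i$, the conditional distribution of the target given the earlier hypotheses and answers. Given this history, query $i$ is a round from $\mu_i$ with posterior $\mu_{i+1}$. Each counterexample removes the hypothesis from the support, so "yes" arrives within $n$ queries.

We show that this algorithm matches Theorem 6 exactly. For this we need a concave interpolation of the numbers $Y_k$. Let $f$ be linear on $[1,2]$ and on $[2,4]$, with $f(1)=0$, $f(2)=1$ and $f(4)=7/4$. For $z>4$, set
$$f(z)=1+(1-1/z)f(z/2).\tag{6}$$
Equation (6) also holds at $z=2$ and $z=4$. Thus $f$ is continuous and $f(2^k)=Y_k$.

**Lemma 16** *The function $f$ is increasing and concave. It satisfies $f(j)\ge1+(1-1/j)f(j/2)$ for all integers $j\ge2$, and $f(z)\le\log z-1/8$ for all $z\ge4$.*

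**Proof** The function is smooth between consecutive powers of two, and is increasing and concave on $[1,4]$. Suppose it is so on $[1,2^k]$, where $k\ge2$. For $2\le u\le2^k$, put $F(u)=f(2u)$. Away from the powers of two,
$$F'(u)=\Big(1-\frac1{2u}\Big)f'(u)+\frac{f(u)}{2u^2},\qquad F''(u)=\Big(1-\frac1{2u}\Big)f''(u)-\frac{f(u)-uf'(u)}{u^3}.$$
By concavity $f(u)-uf'(u)$ is nondecreasing, and it equals $1/4$ on $(2,4)$. Hence $F'>0$ and $F''<0$. The jumps of $F'$ are downward because those of $f'$ are. At $z=4$ the right derivative of $f$ is $13/64$, which is less than the left derivative $3/8$. So $f$ is increasing and concave on $[1,2^{k+1}]$.

The inequality for integers is an equality except at $j=3$, where it reads $11/8\ge4/3$.

For $z\ge4$, equation (6) gives
$$\log z-f(z)=\big(\log(z/2)-f(z/2)\big)+f(z/2)/z.$$
For $4\le z\le8$, the first term is nonnegative and the second is at least $1/8$. The same identity extends the bound to all larger $z$ by induction. ■

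**Theorem 17** *If $C$ has at most $n$ rows, then $Q(C,\pi)\le f(n)$ for every $\pi$. Consequently, for $k\ge1$ the maximum of $Q(C,\pi)$ over all spaces with $2^k$ rows and all example distributions is exactly $Y_k$. It is attained by $\mathrm{Had}_k$ with the uniform distribution.*

**Proof** Run posterior sampling from a prior of full support. By (1), until "yes" is received the support of $\mu_i$ is the set of consistent rows. The target is thus identified exactly when the posterior becomes a point mass.

We claim that from a distribution with support of size $j$, this takes at most $f(j)$ expected queries. The case $j=1$ is clear, so let $j\ge2$ and use induction. The next query receives a counterexample with probability $1-\kappa\le1-1/j$. Given a counterexample, the size $S$ of the new support is less than $j$, and it has mean $j/2$ by Lemma 9. By Jensen's inequality and Lemma 16, the expected number of queries is at most
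$$1+(1-1/j)\,\mathbb E[f(S)\mid h\ne t]\le1+(1-1/j)f(j/2)\le f(j).$$
Lemma 3 now gives the first assertion, and Theorem 6 gives the second. ■

## 6. Dependence on the VC-dimension

We first construct spaces of VC-dimension at most $d$ on which learners save only $O(1)$ queries for every $d$ bits of the target. We then show that a saving of this order is always available.

**Definition 18** *A set of columns is **shattered** if every boolean pattern on it occurs in some row. The **VC-dimension** of $C$ is the largest size of a shattered set. Let $Q(n,d)$ be the supremum of $Q(C,\pi)$ over all $C$ with at most $n$ rows and VC-dimension at most $d$, and all $\pi$.*

**Definition 19** *Let $k_1,\dots,k_L$ be positive integers. The **Hadamard tree** with these block lengths has a row for each $t=(t_1,\dots,t_L)$ with $t_\ell\in\mathbb F_2^{k_\ell}$. A **node** of level $\ell$ is a prefix $u=(u_1,\dots,u_{\ell-1})$. This node has a column $(u,a)$ for each nonzero $a\in\mathbb F_2^{k_\ell}$. The entry of row $t$ in that column is $\langle t_\ell,a\rangle$ if $t$ extends $u$, and is 0 otherwise.*

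The rows of this matrix are distinct, and so are its columns.

**Lemma 20** *A Hadamard tree has VC-dimension at most $\max_\ell k_\ell$.*

**Proof** Some row has a 1 in every column of a shattered set, so the nodes of these columns are prefixes of a single row. If two of the nodes had different levels, a 1 in the deeper column would determine the entry in the other. All the columns therefore belong to one node, say of level $\ell$. At most $2^{k_\ell}$ patterns occur on that node's columns. ■

List the nodes by increasing level, breaking ties arbitrarily. For $0<\theta<1$, let $\pi_\theta$ give each column of the $j$th node probability proportional to $\theta^j$. The *ordered teacher* finds the first node at which the hypothesis is wrong and returns a uniform counterexample from that node. If the tree has $m$ columns, the ordered teacher and the teacher for $\pi_\theta$ can be coupled so that their answers to any one query differ with probability at most $m\theta$.

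We will use the following observation twice. *All rows extending a node $u$ have the same entries at the nodes listed before $u$.*

**Theorem 21** *For all positive integers $k$ and $d$, there are a space with $2^k$ rows and VC-dimension at most $d$, and an example distribution, on which every randomized learner, proper or not, has expected cost at least $k-c_0\lceil k/d\rceil-1$ for some target.*

**Proof** Take a Hadamard tree with $L=\lceil k/d\rceil$ blocks, each of length at most $d$, whose lengths sum to $k$. Draw the target $t$ uniformly. Let $M$ be the number of counterexamples received, which is at most the cost. We first run the learner against the ordered teacher, continuing until "yes".

Fix $\ell$, and let $u=(t_1,\dots,t_{\ell-1})$. Consider the queries whose hypotheses are correct at all nodes before $u$. Let $N_\ell$ be the position, among these queries, of the first that is also correct at $u$, with $N_\ell=\infty$ if there is none.

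Given all blocks other than $t_\ell$, we can simulate the run up to that query using a teacher for $\mathrm{Had}_{k_\ell}$ with target $t_\ell$. By the observation, a hypothesis that is wrong before $u$ can be recognized and answered without this teacher. Any other hypothesis is restricted to the columns of $u$ and passed on. Lemma 7 therefore gives $\mathbb E[\min(N_\ell-1,k_\ell)]\ge k_\ell-c_0$.

If $M$ is finite, then all $N_\ell$ are finite, and the learner has received at least $N_\ell-1$ counterexamples of level $\ell$. So whether or not $M$ is finite,
$$\min(M,k)\ge\sum_\ell\min(N_\ell-1,k_\ell).$$
Hence $\mathbb E[\min(M,k)]\ge k-c_0L$.

The value of $\min(M,k)$ is determined by the first $k$ answers. Replacing the ordered teacher with the teacher for $\pi_\theta$ changes its expectation by at most $k^2m\theta$. Choose $\theta<1/(k^2m)$. ■

For deterministic learners, the mistake tree argument of Littlestone (1988) rules out any such saving.

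**Theorem 22** *For every $k\ge1$ and $\xi>0$, there are a space with $2^k$ rows and VC-dimension one, and an example distribution, on which every deterministic learner, proper or not, has expected cost at least $k-\xi$ for some target.*

**Proof** Take the Hadamard tree with $k$ blocks of length one, so that each node has a single column. We answer the learner while maintaining a prefix $u$, initially empty. If the hypothesis disagrees with the rows extending $u$ at a node before $u$, return the first such column. Otherwise return the column of $u$, and extend $u$ by the bit that the hypothesis does not assign to that column.

After $k-1$ queries, at least two rows extend the prefix. For each of them, the answers given are those of the ordered teacher. Fix one as the target. Under $\pi_\theta$ the same answers occur with probability at least $1-km\theta$, and then the cost is at least $k$. Choose $\theta<\min(1,\xi/(k^2m))$. ■

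For the upper bound we need the following published result.

**Theorem 23 (Haussler, 1995)** *Let $C$ have VC-dimension at most $d$, and let $0<\varepsilon\le1$. Under any probability distribution on the columns, a set of rows that pairwise disagree with probability at least $\varepsilon$ has size at most $e(d+1)(2e/\varepsilon)^d$.*

In particular, every row is within $\varepsilon$ of a member of a maximal such set.

In the next two results, posterior sampling runs until it receives "yes", which happens in round $N$.

**Lemma 24** *There are absolute constants $\varepsilon\in(0,1)$ and $K\in\mathbb N$ with the following property. Let $C$ have VC-dimension at most $d$, where $d\ge1$, and put $T=Kd$. Then for every $\pi$ and every prior $\mu_1$,*
$$\mathbb E\sum_{i=1}^{\min(N,T)}\gamma(\mu_i)\ge\varepsilon.$$

**Proof** We will choose $\varepsilon\le\gamma_0$ first and $K$ afterwards. Suppose the expectation is less than $\varepsilon$. Then $\gamma(\mu_1)<\varepsilon$, so Corollary 13 applies to $\mu_1$. Fix the resulting $r$, $B$ and $G$. For $i>N$, let $\mu_i$ be the point mass at the target $t$ and let $h_i=t$.

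We first show that the hypotheses stay far from the target. Put $\lambda=40/r$. By Corollary 13(a), $\Psi_\lambda(\mu_1)\le e^{-10}+O(\varepsilon)$. The potential does not change in rounds after $N$. Summing Theorem 15 over the other rounds gives, for each $i\le T$,
$$\mathbb E\big[e^{-\lambda\delta(h_i,t)}\big]=\mathbb E[\Psi_\lambda(\mu_i)]\le e^{-10}+O(\varepsilon).$$
By Markov's inequality,
$$\mathbb P[\delta(h_i,t)<r/40]\le e^{-9}+O(\varepsilon).\tag{7}$$
The hidden constant does not depend on $T$.

Next we approximate the target by a member of a small family. Apply Theorem 23 to $\pi$ conditioned on $B$, and take a maximal set of rows as described there. In each of these rows, replace the entries outside $B$ by the majority labels under $\mu_1$. This gives a family $\mathcal F$ of at most $e(d+1)(2e/\varepsilon)^d$ boolean vectors. For each row $t$ there is an $F_t\in\mathcal F$ with
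$$\delta(F_t,t)\le\varepsilon\pi(B)+U(t),$$
where $U(t)$ is the $\pi$-mass of the columns outside $B$ in which $t$ has the minority label.

In a column outside $B$, the rows of $G$ with the majority label have $\mu_1$-mass at least $3/4-1/8>1/2$. Considering one round from $\mu_1$, we get
$$\tfrac12\,\mathbb E[U(t);\,t\in G]\le\mathbb E\big[\pi(\Delta(h,t)\setminus B);\,h,t\in G\big]\le8r\,\mathbb P[h\ne t,\ x\notin B]\le40r\varepsilon.$$
Together with $\pi(B)\le256r$, this gives
$$\mathbb E[\delta(F_t,t);\,t\in G]=O(r\varepsilon).\tag{8}$$

Call round $i$ a *hit* for a vector $F$ if it produces a counterexample that $F$ labels correctly. Given $t$ and $h_i\ne t$, the counterexample lies in $\Delta(F_t,t)$ with probability at most $\delta(F_t,t)/\delta(h_i,t)$. By (7) and (8), the probability that round $i\le T$ is not a hit for $F_t$ is at most
$$\mathbb P[t\notin G]+\mathbb P[\delta(h_i,t)<r/40]+\frac{40}r\,\mathbb E[\delta(F_t,t);\,t\in G]\le e^{-9}+O(\varepsilon).$$
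Fix $\varepsilon$ so that this is at most $1/16$. By Markov's inequality, with probability at least $3/4$ some member of $\mathcal F$ has at least $3T/4$ hits in the first $T$ rounds.

On the other hand, fix $F\in\mathcal F$. By Lemma 9, each round is a hit for $F$ with probability at most $1/2$, conditioned on the earlier hypotheses and answers. The number of hits is therefore stochastically dominated by a binomial variable with parameters $T$ and $1/2$. By Hoeffding's inequality it reaches $3T/4$ with probability at most $e^{-T/8}$. A union bound now yields
$$3/4\le e(d+1)(2e/\varepsilon)^d\,e^{-Kd/8}.$$
For a sufficiently large absolute constant $K$, this is false for every $d\ge1$. ■

**Theorem 25** *There is an absolute constant $c\in(0,1)$ such that, for every space of VC-dimension at most $d$ with $d\ge1$, every example distribution and every prior $\mu_1$, posterior sampling satisfies*
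$$\mathbb E[N]\le\frac{H(\mu_1)+2}{1+c/d}.$$

**Proof** Let $\kappa_i$ be the value of $\kappa$ for $\mu_i$. Then $\mathbb E\sum_{i\le N}\kappa_i=\sum_i\mathbb P[N=i]=1$. Summing Lemma 11 over the rounds $i\le N$ gives
$$H(\mu_1)\ge\mathbb E[N]+\mathbb E\sum_{i\le N}\gamma(\mu_i)-2.$$
Divide the rounds into consecutive groups of $T=Kd$. Given any history with $N>jT$, the remainder of the run is a run of posterior sampling from $\mu_{jT+1}$. Lemma 24 therefore gives
$$\mathbb E\sum_{i\le N}\gamma(\mu_i)\ge\varepsilon\sum_{j\ge0}\mathbb P[N>jT]\ge\frac\varepsilon T\,\mathbb E[N].$$
The theorem follows with $c=\varepsilon/K$. ■

**Theorem 26** *There are absolute constants $c_1,c_2>0$ such that, for all integers $n\ge4$ and $1\le d\le\log n$,*
$$\Big(1-\frac{c_2}d\Big)\log n\ \le\ Q(n,d)\ \le\ \Big(1-\frac{c_1}d\Big)\log n.$$
*Both inequalities remain true if improper queries are allowed.*

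**Proof** Let $g=\log n-Q(n,d)$. Theorem 21 with $k=\lfloor\log n\rfloor$ gives
$$g\le2+c_0\lceil k/d\rceil\le(2+2c_0)\frac{\log n}d,$$
and that theorem covers improper learners.

For the other direction, Theorem 25 and Lemma 3 give $Q(n,d)\le(\log n+2)/(1+c/d)$. Hence $g+2\ge(c\log n)/(2d)$. Theorem 17 and Lemma 16 give $g\ge1/8$, so $17g\ge g+2$. We may take $c_1=c/34$. Allowing improper queries cannot increase the optimal cost. ■

## 7. Discussion

The bound $\log_2 n$ of Angluin and Dohrn is optimal to within one query when $n$ is a power of two, although the Complete Concept Space does not show this. For randomized proper learners the exact worst case is attained by the Hadamard matrix. With VC-dimension at most $d\le\log_2 n$, randomized learners save a fraction $\Theta(1/d)$ of the queries in the worst case.

Our constants $c_1$ and $c_2$ are far apart, and we have not tried to optimize them. We do not know the exact leading constant of $Q(n,d)$ for any fixed $d$, including $d=1$.

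We also do not know how few columns a hard space can have. If all pairs of rows are at distance at least $(1-\alpha)/2$ under the uniform distribution, the counting in Lemma 7 shows that a proper learner first names a uniform target in query $i$ with probability at most $(2/(1-\alpha))^{i-1}/n$. Random codes have this distance with $O(\alpha^{-2}\log n)$ columns, and repeated columns can be merged by adding their probabilities. So $\omega(\log n)$ columns are enough to force $(1-o(1))\log n$ expected proper queries. Whether $O(\log n)$ columns are enough remains open.

## References

Dana Angluin. Queries and concept learning. *Mach. Learn.*, 2(4):319–342, 1988.

Dana Angluin and Tyler Dohrn. The power of random counterexamples. *PMLR*, 76:452–465, 2017. Presented at ALT 2017.

Boaz Barak, Prasad Raghavendra, and David Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Proceedings of FOCS*, 2011.

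Jagdeep Bhatia. Simple and fast algorithms for interactive machine learning with random counter-examples. *J. Mach. Learn. Res.*, 22, 2021. arXiv:1810.00506.

Mark Braverman, Roi Livni, Yishay Mansour, Shay Moran, and Kobbi Nissim. Learning from equivalence queries, revisited. *PMLR*, 336:808–836, 2026. Presented at COLT 2026.

Hunter Chase, James Freitag, and Lev Reyzin. Applications of Littlestone dimension to query learning and to compression. In *Proceedings of MFCS*, 2024. arXiv:2310.04812.

David Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Comb. Theory Ser. A*, 69(2):217–232, 1995.

David Haussler, Michael Kearns, and Robert E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Mach. Learn.*, 14(1):83–113, 1994.

Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Mach. Learn.*, 2(4):285–318, 1988.

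Wolfgang Maass. On-line learning with an oblivious environment and the power of randomization. In *Proceedings of COLT*, 1991.
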